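# Counting Hidden Objects of Bounded Aspect Ratio using a Nearest-Neighbor Oracle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many calls to a nearest-neighbor oracle does it take to count the objects behind it? We answer this question for $n$ objects in Euclidean space whose pairwise distances lie in a known range $[1,\Delta]$, where $\Delta$ is a constant. In every dimension and for every fixed $\epsilon>0$,
$$n^{\frac{\Delta-1}{\Delta+1}+o(1)}$$
calls suffice to estimate $n$, or the sum of any attribute with values in $[-1,1]$, to within $\epsilon n$. The same number suffices to draw an object whose distribution is $\epsilon$-close to uniform. For counting and sampling, the exponent is optimal whenever the dimension grows faster than $\log n$, even if the oracle returns $n^{o(1)}$ neighbors. Our method is a random walk on the query point and a noise level. It needs no prior distribution and never computes a Voronoi cell.

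**Keywords.** Sampling, Nearest-neighbors, Size estimation, Simulated tempering, Query complexity

## 1. INTRODUCTION

Here are three situations that call for the same computation. A retailer offers similarity search over its product embeddings, and a rival is curious about the size of the catalog. An auditor must report what fraction of the documents in a retrieval index contain personal data. An engineer holds a decoder for an unknown code and wants its rate. Each of them can submit any vector and receive the closest stored object, but none can afford to download the collection.

Dalvi, Kumar, Machanavajjhala, and Rastogi [6] posed this problem for objects on a map and asked for the minimum number of oracle calls. Their estimator queries a random location and weights the answer by the inverse area of its Voronoi cell. Its variance can be large when the cells are unequal, so they draw the queries from a prior, such as the population density, that is hoped to resemble the data. What can be guaranteed for a worst-case collection, with no prior?

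Some restriction is needed, since half of the objects could sit in a tiny cluster that queries almost never hit. A standard measure of this effect is the aspect ratio, the largest pairwise distance divided by the smallest. In the plane, a constant aspect ratio allows only a constant number of objects. In high dimension it allows exponentially many, and it is typical of data with many independent coordinates [3]. Even then, a large group of objects may be screened off by others, so that random queries rarely return it. We show that such a group can always be reached by a walk, at an optimal cost.

### 1.1 Main contributions

Fix $\Delta\ge1$ and $\epsilon>0$, and put $\rho=(\Delta-1)/(\Delta+1)$. Suppose that the pairwise distances of the $n$ hidden objects lie in $[1,\Delta]$ and that queries may be placed anywhere in $\mathbb R^d$.

Our main contribution is an algorithm that makes $n^{\rho}\exp(O(\ln^{2/3}n))$ calls, whatever the dimension. With probability $1-\epsilon$ it estimates the sum of any $[-1,1]$-valued attribute to within $\epsilon n$ (Theorem 6). It uses only the single nearest neighbor and is not told $n$. It also yields averages and nearly uniform samples (Corollary 9). For example, unit vectors whose pairwise cosines lie in $[0,3/4]$ can be counted with $n^{1/3+o(1)}$ calls. For constant $k$, a top-$k$ oracle lets us tolerate $k-1$ arbitrarily close neighbors per object (Theorem 10).

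We then prove that $n^{\rho-o(1)}$ calls are necessary for counting and for sampling when $d/\log n\to\infty$, even with a top-$n^{o(1)}$ oracle (Theorem 11). Since $\rho\to1$ as $\Delta\to\infty$, no exponent below one is possible without a restriction on the objects.

The main technical step is an inequality for the Gaussian masses of Voronoi cells (Lemma 7). It limits how fast the mass of any nearly isolated region can shrink as the noise grows. This rules out bottlenecks in our walk for every arrangement of the objects.

Our results are asymptotic, and we make no claim about practical running times.

### 1.2 Related work

The closest work is [6] and its refinement by Liu et al. [13], who compute the cells exactly and use all the returned neighbors. Both concern the plane, and neither gives a sublinear worst-case bound.

A second line of work recovers the entire hidden set [4, 10, 18, 22], which takes at least $n$ single-neighbor calls. For instance, Black and So [4] use $O(n\kappa)$ calls, where $\kappa$ is the kissing number. Barvinok and Samorodnitsky [2] estimate the *logarithm* of the size of a subset of the Boolean cube from random calls to an optimization oracle. Ron and Tsur [20] estimate hidden set sizes from interval and subset queries. We know of no earlier method that counts worst-case sets of constant aspect ratio to within $1\pm\epsilon$ using $o(n)$ nearest-neighbor calls.

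Several of our ingredients are known. The walk is a form of simulated tempering [14], with excursions from the hottest level as in Geyer and Thompson [8], and with a standard dimension-free Gaussian proposal [5]. Its normalizing constant is the Wills functional [21], which Mourtada [16] proved to be monotone under contractions. His theorem compares the total mass of a separated set with that of a regular simplex. We need a local counterpart that holds for every slowly varying reweighting of the mass. We prove it with Föllmer's drift [7], following the route of Lehec's proof of the logarithmic Sobolev inequality [11]. The moving exponent in Section 3.3 is borrowed from Gross [9], and the truncation in Section 3.4 is an obstacle problem like that of the divisible sandpile [12].

## 2. AGGREGATE STATISTICS ESTIMATION

### 2.1 Problem definition

Let $D\subset\mathbb R^d$ be an unknown set of $n$ objects. Given any point of $\mathbb R^d$, the oracle $\Gamma_k$ returns the $k$ closest objects, with their locations and the values of an attribute $f:D\to[-1,1]$. Ties are broken by a fixed ordering. We write $f(D)=\sum_{x\in D}f(x)$ and assume exact real arithmetic.

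**DEFINITION 1 (SPREAD).** *A set is* separated *if all its pairwise distances are at least $1$. It is* $\Delta$-spread *if, in addition, its diameter is at most $\Delta$.*

**PROBLEM 2.** *Given $\Delta$, $\epsilon$, and an oracle for a $\Delta$-spread set $D$, estimate $f(D)$ to within $\epsilon n$ using as few calls as possible.*

### 2.2 Approach

One call reveals an object, which we take as the origin. Thus $|x|\le\Delta$ for all $x\in D$. Let $\gamma$ be the standard Gaussian density, and let $\xi$ always denote a fresh standard Gaussian vector. For nonempty $S\subseteq D$ and $\beta\ge0$, define
$$h^S_\beta(y)=\max_{x\in S}\Big(\beta\langle x,y\rangle-\tfrac12\beta^2|x|^2\Big),\qquad \varphi^S_\beta(y)=\gamma(y)e^{h^S_\beta(y)}=\max_{x\in S}\gamma(y-\beta x).$$
For $\beta>0$ the maximizer is the object of $S$ nearest to $y/\beta$. We call it the *owner* of $y$. One oracle call therefore evaluates $h^D_\beta(y)$.

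The points owned by $x$ form a convex set $C_x$, which is a scaled Voronoi cell. Its *mass* is
$$m_x=\int_{C_x}\gamma(y-\beta x)\,dy.$$
This is the probability that $x$ is the object of $S$ nearest to $x+\xi/\beta$. The total mass is $Z_S(\beta)=\int\varphi_\beta^S=\sum_{x\in S}m_x$.

At $\beta=0$ we can sample from $\varphi^D_\beta$ directly. For large $\beta$ every cell has mass close to $1$, so the owner of a sample is nearly uniform. Our walk travels between these two ends.

Let $N$ be an integer guess for $n$, and put $L=\ln N$ and $B=4\sqrt L$. We always take $N$ large in terms of $\Delta$. Define
$$\Phi(\beta)=\begin{cases}\beta\sqrt L-\beta^2/4,&\beta\le2\sqrt L,\\ L,&\beta>2\sqrt L.\end{cases}$$

**LEMMA 3.** *(a) If $D$ has diameter at most $\Delta$ and $n\le N$, then $Z_D(\beta)\le N^\rho e^{\Phi(\beta)}$ for all $\beta\ge0$.*

*(b) If $S$ is separated and $|S|\le N$, then at $\beta=B$ every cell of $S$ has mass at least $1-1/N$.*

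PROOF. (a) The total mass is invariant under translation. By Jung's theorem we may therefore assume $|x|^2\le\Delta^2/2$ for all $x\in D$. For $p\ge1$, Jensen's inequality gives
$$Z_D(\beta)\le\Big(\sum_{x\in D}E\,e^{p\beta\langle x,\xi\rangle-p\beta^2|x|^2/2}\Big)^{1/p}\le\exp\Big(\frac Lp+\frac{(p-1)\beta^2\Delta^2}4\Big).$$
For $0<\beta\le2\sqrt L/\Delta$, take $p=2\sqrt L/(\beta\Delta)$. Then
$$\ln Z_D(\beta)-\Phi(\beta)\le(\Delta-1)\beta\sqrt L-(\Delta^2-1)\beta^2/4\le\rho L.$$
For larger $\beta$, use $Z_D(\beta)\le N$ and $L-\Phi(\beta)\le L-\Phi(2\sqrt L/\Delta)=(1-1/\Delta)^2L\le\rho L$. The case $\beta=0$ is trivial.

(b) An object $z$ with $|z-x|\ge1$ is at least as close to $x+\xi/B$ as $x$ is only if $\langle\xi,z-x\rangle\ge B|z-x|^2/2$. This has probability at most $e^{-B^2/8}=N^{-2}$. Now take a union bound over $z$. □

Set
$$J=\lceil L^2\rceil,\quad \tau=B/J,\quad \beta_j=j\tau,\quad \sigma=\delta=L^{-2},\quad M=e^{31L^{2/3}},\quad R=\lceil 2M/\delta^2\rceil.$$
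A state of the walk is a pair $(y,j)$ with $y\in\mathbb R^d$ and level $0\le j\le J$. Its weight is
$$w(y,j)=\exp\big(h^D_{\beta_j}(y)-\Phi(\beta_j)\big).$$

**Algorithm 1** EXCURSION

**Input:** A guess $N$

**Output:** A list of objects

1. $y\leftarrow\xi$ and $j\leftarrow0$
2. **repeat**
3. $\quad y'\leftarrow\sqrt{1-\sigma^2}\,y+\sigma\xi$, and pick $j'$ uniformly from $\{j-1,j,j+1\}$
4. $\quad$ **if** $0\le j'\le J$, move to $(y',j')$ with probability $\min\{1,w(y',j')/w(y,j)\}$
5. $\quad$ **if** the current level is $J$, append the owner of the current point to the list
6. **until** the current level is $0$

Each step makes at most one oracle call. Let $P$ be the transition kernel. By the Metropolis rule, $P$ is reversible for the finite measure
$$\pi(dy,j)=w(y,j)\gamma(y)\,dy.$$
On level $0$ this is the standard Gaussian, and on level $J$ it has density $\varphi^D_B/N$.

For a bounded function $F$ on states, let $V(F)$ be the sum of $F$ over the states occupied after each step of an excursion. Let $\bar V(F)$ be the average of $V(F)$ over $R$ independent excursions.

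**LEMMA 4.** *$E[V(F)]=\int F\,d\pi$. In particular, if $D$ has diameter at most $\Delta$ and $n\le N$, then the expected length of an excursion is at most $(J+1)N^\rho$.*

PROOF. The chain is irreducible and has a finite invariant measure. The excursion starts from $\pi$ restricted to level $0$, which has measure $1$. The identity is then Kac's formula [15, Theorem 10.4.9]. For the length, take $F=1$ and apply Lemma 3(a). □

Thus the visits to level $J$ have the right expectation. The difficulty is that this expectation might come from very rare excursions. The next lemma excludes that possibility. Let $\chi_S$ equal $\varphi^S_B/\varphi^D_B$ on level $J$ and zero elsewhere, so that $0\le\chi_S\le1$.

**LEMMA 5.** *Let $D$ be any finite set of diameter at most $\Delta$, and let $S\subseteq D$ be separated, with $1\le|S|\le N$. For every measurable $F$ with $|F|\le1$,*
$$E\Big|\bar V(F\chi_S)-\int F\chi_S\,d\pi\Big|\le3\delta.$$

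We prove Lemma 5 in Section 3. It does not assume $n\le N$, which lets us search for the right guess. Below, $N_0$ is a large integer that depends only on $\Delta$ and $\epsilon$.

**Algorithm 2** ESTIMATEAGGREGATE

**Input:** $\Delta$, $\epsilon$, and the oracle $\Gamma_1$

**Output:** An estimate of $f(D)$

1. **for** $N=N_0,2N_0,4N_0,\dots$ **do**
2. $\quad$ run $R$ excursions, abandoning the round if it exceeds $R(J+1)N^\rho/\delta$ steps
3. $\quad$ let $\mathcal L$ be the concatenation of their lists
4. $\quad$ **if** the round was completed and $|\mathcal L|\le R/2$, **return** $(N/R)\sum_{x\in\mathcal L}f(x)$

**THEOREM 6.** *Fix $\Delta\ge1$ and $\epsilon\in(0,1)$. Let $D$ be a $\Delta$-spread set of $n\ge n_0(\Delta,\epsilon)$ objects in any dimension, and let $f:D\to[-1,1]$. With probability at least $1-\epsilon$, Algorithm 2 makes at most*
$$n^{\frac{\Delta-1}{\Delta+1}}\exp\big(O(\ln^{2/3}n)\big)$$
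*calls to $\Gamma_1$ and returns a number within $\epsilon n$ of $f(D)$.*

PROOF. For the analysis, run all excursions to completion, including those of abandoned rounds.

Consider a round with $N\le n$, and choose $S\subseteq D$ of size $N$. Then $|\mathcal L|/R\ge\bar V(\chi_S)$. By Lemma 3(b), $\int\chi_S\,d\pi=Z_S(B)/N\ge3/4$. By Lemma 5 and Markov's inequality, the round returns with probability at most $12\delta$. These probabilities sum to $O(1/\ln N_0)$, which is below $\epsilon/2$ for large $N_0$.

At most three rounds have $n<N<8n$. For these, take $S=D$ and let $F$ be the value of $f$ at the owner. The estimate is $N\bar V(F\chi_D)$. Its mean is $\sum_xm_xf(x)$, which is within $1$ of $f(D)$ by Lemma 3(b). Its expected error is thus at most $3\delta N+1=o(n)$. So with probability $1-o(1)$, all these estimates are within $\epsilon n$ of $f(D)$.

One of these rounds has $N\ge4n$. By Lemma 4 it is abandoned with probability at most $\delta$. In it, $|\mathcal L|/R$ has mean at most $1/4$, so by Lemma 5 it exceeds $1/2$ with probability at most $12\delta$. Hence the algorithm has returned by the end of this round with probability $1-o(1)$. Adding the step limits of the rounds with $N<8n$ gives the bound on the number of calls. □

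## 3. BOTTLENECK ESTIMATION

Throughout this section $S$ is as in Lemma 5. The symbols $h_\beta$, $\varphi_\beta$, $C_x$, $m_x$, and the word "owner" refer to $S$. The walk is still the one defined by $D$. Constants in $O(\cdot)$ depend only on $\Delta$.

### 3.1 Techniques from literature

We use four standard facts.

**(F1) Logarithmic Sobolev and Pinsker inequalities** [1, 9]. Let $\nu$ be a Gaussian with covariance $s\,\mathrm{Id}$, where $s\le1$, possibly conditioned on a convex set with nonempty interior. If $\nu'\propto\theta\nu$ with $\theta$ smooth and positive, then the total variation distance between $\nu'$ and $\nu$ is at most $\frac12(E_{\nu'}|\nabla\ln\theta|^2)^{1/2}$.

**(F2) Hypercontractivity** [17]. If $W$ is a Brownian motion and $\Pr[W_1\in C]=m$, then $E\big[\Pr[W_1\in C\mid W_t]^2\big]\le m^{2/(1+t)}$ for $0\le t\le1$.

**(F3) Föllmer's drift** [7, 11]. Let $\mu=G\gamma$ be a probability density with $\ln G$ Lipschitz. Let $Y_1\sim\mu$, and let $(Y_t)$ be a Brownian bridge from $0$ to $Y_1$. The law of this path is equivalent to Wiener measure. The bounded process $v_t=E[\nabla\ln G(Y_1)\mid Y_t]$ satisfies
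$$\ln G(Y_1)=\int_0^1\langle v_t,dY_t\rangle-\frac12\int_0^1|v_t|^2dt,\qquad \mathrm{KL}(\mu\|\gamma)=\frac12\int_0^1E|v_t|^2dt.$$

**(F4) Exponential martingale inequality** [19]. Let $H$ be a continuous martingale with $H_0=0$, and let $s,b>0$. The probability that $H_1\ge s$ while the quadratic variation up to time $1$ is at most $b$ is at most $e^{-s^2/(2b)}$.

### 3.2 A local inequality

Think of a function $\theta$ as the smoothed indicator of a region that the walk has trouble leaving. In the next lemma, $a$ is the mass of the region, $I$ measures its boundary, and $U$ is the growth rate of $\ln a$ in $\beta$ when $\theta$ is held fixed.

**LEMMA 7.** *Let $0<\beta\le B$. Let $\theta:\mathbb R^d\to(0,1]$ be smooth, with $\ln\theta$ and its gradient bounded. Put $a=\int\theta\varphi_\beta$. Let $Y$ have density $\mu=\theta\varphi_\beta/a$, let $X$ be its owner, and define*
$$U=E\langle X,Y-\beta X\rangle,\qquad I=E|\nabla\ln\theta(Y)|^2.$$
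*If $I\le L^{-4}$, then $U\le O(\sqrt L)$ and*
$$\beta U+E\ln\theta(Y)\le\big(\ln a-\beta^2/4\big)_++6\beta L^{1/6}+6.\tag{1}$$

PROOF. Apply (F3) with $Y_1=Y$ and $G=\theta e^{h_\beta}/a$. Then $v_t=E[\beta X+\nabla\ln\theta(Y)\mid Y_t]$. Define
$$A=\frac12\int_0^1|\beta X-v_t|^2dt.$$
Expanding the square gives
$$E|\beta X-v_t|^2=\beta^2E|X|^2-E|v_t|^2+2E\langle\nabla\ln\theta(Y),v_t\rangle.$$
The last expectation is at most $\sqrt I(\beta\Delta+\sqrt I)\le1$. Hence
$$\mathrm{KL}(\mu\|\gamma)\le\tfrac12\beta^2E|X|^2-EA+1.\tag{2}$$

For the first claim, $U\le E\max_{x\in S}\langle x,Y\rangle$. The variational formula for entropy gives
$$\sqrt L\,U\le \mathrm{KL}(\mu\|\gamma)+\ln\sum_{x\in S}Ee^{\sqrt L\langle x,\xi\rangle},$$
and the right side is $O(L)$ by (2).

For the second claim, the definition of $G$ gives
$$\mathrm{KL}(\mu\|\gamma)=E\ln\theta(Y)-\ln a+\beta U+\tfrac12\beta^2E|X|^2.$$
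Together with (2), this yields $\beta U+E\ln\theta(Y)\le\ln a-EA+1$. Put $\lambda=\min\{\ln a,\beta^2/4\}$. It remains to prove
$$EA\ge\lambda-6\beta L^{1/6}-5.\tag{3}$$
Since $A\ge0$, we may assume $\lambda>0$.

Let $Q_x$ be the law of Brownian motion with drift $\beta x$ on $[0,1]$, and let $\bar Q_x$ be $Q_x$ conditioned on $Y_1\in C_x$. Note that $Q_x[Y_1\in C_x]=m_x$. Given $X=x$, the law of $Y_1$ is its law under $\bar Q_x$, reweighted by $\theta$. In both cases the path is a Brownian bridge given its endpoint. By (F1), applied on each convex cell, and by Jensen's inequality,
$$\sum_x\Pr[X=x]\cdot\mathrm{TV}\big(\text{law of the path given }X=x,\ \bar Q_x\big)\le\tfrac12\sqrt I.\tag{4}$$

Let $\zeta=L^{1/3}$. Call $x$ *heavy* if $m_x\ge e^{-\zeta}$, and *light* otherwise. We bound the two contributions to $EA$ separately.

*Heavy objects.* Fix a heavy $x$, and regard $v_t$ as a function of the path. Under $Q_x$, the process $W_t=Y_t-\beta xt$ is a Brownian motion. Put
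$$A_x=\frac12\int_0^1|\beta x-v_t|^2dt,\qquad H_t=\int_0^t\langle\beta x-v_s,dW_s\rangle.$$
The first identity in (F3) gives
$$H_1+A_x=\beta\langle x,Y_1\rangle-\tfrac12\beta^2|x|^2-\ln G(Y_1).$$
When $Y_1\in C_x$, the right side equals $\ln a-\ln\theta(Y_1)$, which is at least $\lambda$.

Let $s=\beta\sqrt{2\zeta}$. If $Y_1\in C_x$ and $A_x\le\lambda-s$, then $H_1\ge s$, while $H$ has quadratic variation $2A_x\le\beta^2/2$. By (F4) this event has $Q_x$-probability at most $e^{-2\zeta}$. Its $\bar Q_x$-probability is therefore at most $e^{-\zeta}$. Using (4) and $\lambda\le4L$, we obtain
$$E[A;X\text{ heavy}]\ge\lambda\Pr[X\text{ heavy}]-s-\lambda(e^{-\zeta}+\sqrt I)\ge\lambda\Pr[X\text{ heavy}]-2\beta L^{1/6}-1.\tag{5}$$

*Light objects.* Fix $t<1$ and let $p_t(x)=\Pr[X=x\mid Y_t]$. We first show that the light objects have small conditional probabilities.

Given $Y_t$, the density of $Y_1$ at $y$ is a normalizing constant times $\theta(y)e^{h_\beta(y)}e^{-|y-Y_t|^2/(2(1-t))}$. Keep the constant, but replace $h_\beta(y)$ by $\beta\langle x,y\rangle-\beta^2|x|^2/2$. The resulting function $\omega$ equals the conditional density on $C_x$ and is no larger elsewhere, so its integral $|\omega|$ is at most $1$. Moreover, $\omega/|\omega|$ is the Gaussian law $Q_x[Y_1\in\cdot\mid Y_t]$ reweighted by $\theta$.

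Let $I_t=E[|\nabla\ln\theta(Y)|^2\mid Y_t]$. Then $\int|\nabla\ln\theta|^2\omega\le I_t$, and (F1) gives
$$p_t(x)=\int_{C_x}\omega\le|\omega|\Big(Q_x[Y_1\in C_x\mid Y_t]+\tfrac12\sqrt{I_t/|\omega|}\Big)\le Q_x[Y_1\in C_x\mid Y_t]+\tfrac12\sqrt{I_t}.$$
By (F2), the mean of $Q_x[Y_1\in C_x\mid Y_t]$ under $\bar Q_x$ is at most
$$m_x^{2/(1+t)}/m_x=m_x^{(1-t)/(1+t)}.$$
For light $x$ this is at most $e^{-\zeta(1-t)/2}$. Combining these bounds with (4),
$$E\sum_{x\text{ light}}p_t(x)^2=E[p_t(X);X\text{ light}]\le e^{-\zeta(1-t)/2}+\sqrt I.\tag{6}$$

We now use separation. For nonnegative weights $p(x)$ of total $p>0$ on a separated set, and for any point $c$,
$$\sum_xp(x)|x-c|^2\ge\frac1{2p}\sum_{x,z}p(x)p(z)|x-z|^2\ge\frac12\Big(p-\max_xp(x)\Big).$$
Apply this to the weights $p_t(x)$ on the light objects, with $c=v_t/\beta$. By (6), the largest of these weights has expectation at most $e^{-\zeta(1-t)/4}+1/L$. Integrating over $t$ and using $\beta\le4\sqrt L$,
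$$E[A;X\text{ light}]\ge\frac{\beta^2}4\Big(\Pr[X\text{ light}]-\frac4\zeta-\frac1L\Big)\ge\lambda\Pr[X\text{ light}]-4\beta L^{1/6}-4.$$
Adding (5) proves (3). □

### 3.3 The walk has no bottleneck

For a bounded function $\psi$ on states, define its energy
$$\mathcal E(\psi)=\int\psi\,(\psi-P\psi)\,d\pi=\frac16\sum_{|j-j'|\le1}\int E\Big[\min\{w(y,j),w(y',j')\}\big(\psi(y',j')-\psi(y,j)\big)^2\Big]\gamma(y)\,dy,$$
where $y'=\sqrt{1-\sigma^2}\,y+\sigma\xi$. The next lemma says that every substantial part of level $J$ is well connected to level $0$.

**LEMMA 8.** *Let $\psi$ be measurable with values in $[0,1]$. If $\psi=0$ on level $0$ and $\int_{\{\psi=1\}}\chi_S\,d\pi\ge\delta$, then $\mathcal E(\psi)\ge e^{-30L^{2/3}}$.*

PROOF. Suppose that $\mathcal E(\psi)<e^{-30L^{2/3}}$. We smooth $\psi$, follow its mass from $\beta=0$ to $\beta=B$, and reach a contradiction with Lemma 7.

*Removing the Metropolis weights.* Let
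$$q_j(y)=\sum_{j':|j'-j|\le1}E\big(\psi(y',j')-\psi(y,j)\big)^2.$$
We claim that for $\beta\in[0,B]$ with $|\beta-\beta_j|\le\tau$,
$$\int q_j\varphi_\beta\le12e^{\Phi(\beta)}\mathcal E(\psi)+3N^{-10}.\tag{7}$$
Call $(y,\xi)$ *good* if $|\langle x,y\rangle|\le L$ and $|\langle x,\xi\rangle|\le L$ for all $x\in S$. Since $\varphi_\beta(y)\le\sum_{z\in S}\gamma(y-\beta z)$, Gaussian tail bounds show that the other pairs have measure at most $N^{-10}$ under $\varphi_\beta\otimes\gamma$.

For a good pair, $|\langle x,y'-y\rangle|\le2/L$ for all $x\in S$. As $\tau=O(L^{-3/2})$, both $h_{\beta_j}(y)$ and $h_{\beta_{j'}}(y')$ are within $O(L^{-1/2})$ of $h_\beta(y)$. Likewise, $\Phi(\beta_j)$ and $\Phi(\beta_{j'})$ are within $O(1/L)$ of $\Phi(\beta)$. Since $h^S\le h^D$, it follows that
$$e^{h_\beta(y)}\le2e^{\Phi(\beta)}\min\{w(y,j),w(y',j')\}.$$
This proves (7).

*Smoothing.* Put $\tilde\psi_j(y)=E\,\psi(y',j)$. Gaussian integration by parts gives
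$$\nabla\tilde\psi_j(y)=\frac{\sqrt{1-\sigma^2}}{\sigma}\,E\big[\xi\,(\psi(y',j)-\psi(y,j))\big].$$
By the Cauchy–Schwarz inequality,
$$|\nabla\tilde\psi_j|^2\le q_j/\sigma^2,\qquad|\tilde\psi_{j+1}-\tilde\psi_j|^2\le2q_j,\qquad|\tilde\psi_j-\psi(\cdot,j)|^2\le q_j.$$
Define $u(y,\beta_j)=1/N+(1-1/N)\tilde\psi_j(y)$, and interpolate linearly in $\beta$. By (7), for $\beta$ strictly between levels,
$$\int\big(|\nabla u|^2+|\partial_\beta u|^2\big)\varphi_\beta\le O(L^4)\,e^{\Phi(\beta)-30L^{2/3}}.\tag{8}$$

Now set
$$\theta=u^{2\beta+2},\qquad a(\beta)=\int\theta\varphi_\beta.$$
The function $\ln a$ is Lipschitz on $[0,B]$, and $a(0)=N^{-2}$.

By hypothesis, the set where $\psi(\cdot,J)=1$ has $\varphi_B$-measure at least $\delta N$. By (7) and Markov's inequality, the part of this set where $\tilde\psi_J<1-1/B$ has measure at most $\delta N/2$. Hence
$$a(B)\ge(1-1/B)^{2B+2}\,\delta N/2\ge\delta N/20.$$

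*Growth of the mass.* In the notation of Lemma 7, for $\beta$ strictly between levels,
$$(\ln a)'=\frac{E\ln\theta(Y)}{\beta+1}+U+(2\beta+2)\,E\Big[\frac{\partial_\beta u}{u}(Y)\Big].$$
Suppose that $\ln a(\beta)\ge\Phi(\beta)-29L^{2/3}$. Since $\theta\le u^2$, inequality (8) shows that both $I$ and the square of the last term are at most $O(L^5)e^{-L^{2/3}}\le L^{-4}$. So Lemma 7 applies. For a constant $C=C(\Delta)$, it gives
$$(\ln a)'\le\frac{(\ln a-\beta^2/4)_+}{\beta+1}+7L^{1/6}+\frac{C\sqrt L}{\beta+1}.\tag{9}$$

*A barrier.* Define
$$b(\beta)=\Phi(\beta)-7L^{1/6}(B-\beta)-C\sqrt L\,\ln\frac{B+1}{\beta+1}-\sqrt L.$$
Then $\Phi-29L^{2/3}\le b\le\Phi-1$ on $[0,B]$. The difference $\ln a-b$ is negative at $0$ and exceeds $1$ at $B$. So there is an interval over which it rises from $0$ to $1$ while staying in $[0,1]$.

On this interval (9) holds and $\ln a\le\Phi$. The definition of $\Phi$ gives the identity
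$$(\Phi(\beta)-\beta^2/4)_+=\beta\,\Phi'(\beta).$$
The first term in (9) is therefore at most $\Phi'(\beta)$. Hence $(\ln a)'\le b'$ almost everywhere on the interval, which is a contradiction. □

### 3.4 Concentration

PROOF OF LEMMA 5. Let $K\psi$ equal $P\psi$ off level $0$, and zero on level $0$. Starting from the zero function, iterate the monotone map $\psi\mapsto\min\{1,\chi_S/M+K\psi\}$. The iterates increase to a fixed point $\psi$, which vanishes on level $0$.

Put $g=M(\psi-K\psi)$. Then $0\le g\le\chi_S$, and $g=\chi_S$ wherever $\psi<1$. Also,
$$\mathcal E(\psi)=\frac1M\int\psi g\,d\pi\le\frac{Z_S(B)}{MN}\le\frac1M.$$
By Lemma 8, $\int_{\{\psi=1\}}\chi_S\,d\pi<\delta$. Lemma 4 then gives $E[V(\chi_S-g)]\le\delta$.

By telescoping, $\sum_{i\ge0}K^ig\le M\psi\le M$. In words, from any state the expected sum of $g$ until the walk reaches level $0$ is at most $M$. The Markov property now gives
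$$E[V(g)^2]\le2M\,E[V(g)]\le2M.$$

Write $F\chi_S=Fg+F(\chi_S-g)$. The expected deviation of $\bar V(Fg)$ from its mean is at most $\sqrt{2M/R}\le\delta$. That of $\bar V(F(\chi_S-g))$ is at most $2\delta$. □

## 4. EXTENSIONS

We now derive averages and samples from the same run, and then relax the separation assumption.

### 4.1 Averages and uniform samples

**COROLLARY 9.** *Assume the hypotheses of Theorem 6, with $\epsilon\le1/2$. With probability at least $1-2\epsilon$, the mean of $f$ over the final list $\mathcal L$ is within $4\epsilon$ of $f(D)/n$. A uniformly random entry of $\mathcal L$ (or the origin, if $\mathcal L$ is empty) is within total variation distance $6\epsilon$ of uniform on $D$.*

PROOF. The list does not depend on $f$. Apply Theorem 6 to $f$ and to the constant function $1$. When both estimates are accurate, their ratio is within $2\epsilon/(1-\epsilon)\le4\epsilon$ of $f(D)/n$. For the second claim, let $f$ be the indicator of an arbitrary subset of $D$ and take expectations. □

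### 4.2 Handling near-duplicates with a top-$k$ oracle

**THEOREM 10.** *Fix $\Delta$, $\epsilon$, and $k$. Suppose that $D$ has diameter at most $\Delta$, and that each object is at distance less than $1$ from at most $k-1$ others. Then, for $n\ge n_0(\Delta,\epsilon,k)$, an algorithm using $\Gamma_k$ achieves the guarantee of Theorem 6.*

PROOF. Use the same walk. At a state $(y,J)$, record
$$F_f(y)=\sum_{x\in\Gamma_k(y/B)}f(x)\,\frac{\gamma(y-Bx)}{\varphi^D_B(y)},$$
together with $F_1(y)$, the same quantity for $f=1$. Both are zero on the other levels. Return $N\bar V(F_f)$ at the first completed round with $\bar V(F_1)\le1/2$. On level $J$ we have $|F_f|\le k$ and $F_1\ge1$.

Greedy coloring splits $D$ into at most $k$ separated classes. If some class has at least $N$ objects, then the round returns with probability at most $12\delta$, as in Theorem 6.

Otherwise $N>n/k$. Split $F_f$ according to the class $S$ that contains the object of $D$ nearest to $y/B$. On the corresponding piece, $\chi_S=1$. Applying Lemma 5 to each piece shows that $\bar V(F_f)$ deviates from its mean by at most $3k^2\delta$ in expectation. Moreover,
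$$N\int F_f\,d\pi=\sum_{x\in D}f(x)\Pr\big[x\in\Gamma_k(x+\xi/B)\big].$$
By the proof of Lemma 3(b), each of these probabilities is at least $1-nN^{-2}$. So the bias is at most $k^2$.

Only a constant number of rounds have $n/k<N<8n$, and Lemma 4 does not require separation. The rest of the proof of Theorem 6 applies unchanged. □

## 5. LOWER BOUND

We now show that the exponent $\rho$ cannot be improved. The hard instance hides a tight cluster among widely spaced decoys.

**THEOREM 11.** *Fix $\Delta>1$ and $c>0$. Let $d/\ln n\to\infty$ and $k=n^{o(1)}$. For large $n$, no randomized algorithm using $\Gamma_k$ achieves either of the following on all $\Delta$-spread subsets of $\mathbb R^d$ of size $n$ or $2n$.*

*(a) With probability at least $2/3$, it halts within $n^{\rho-c}$ calls and estimates the size to within a factor $1\pm1/4$.*

*(b) It halts within $n^{\rho-c}$ calls with probability at least $9/10$, and it outputs an object whose law is within total variation distance $1/4$ of uniform.*

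PROOF. In this proof $L=\ln n$. Projecting a query onto a subspace that contains the objects does not change the answer, so we may assume $d\le L^2$. Choose constants $\alpha\in(1/\Delta,1)$ and $\eta\in(0,1)$ with
$$\frac{1-\alpha}{1+\alpha}-2\eta>\rho-c.$$
We use two standard facts about a uniform point $z$ on the unit sphere of $\mathbb R^d$ and a unit vector $u$. For all real $\lambda$ and fixed $s>0$,
$$Ee^{\lambda\langle u,z\rangle}\le e^{\lambda^2/(2d)},\qquad\Pr\big[\langle u,z\rangle\ge s\sqrt{2L/d}\big]=n^{-s^2+o(1)}.$$

*The instances.* Let $D_0$ consist of $n$ independent uniform points on the unit sphere, the decoys. Independently, pick a uniform unit vector $z_0$, and then independent uniform unit vectors $z_1,\dots,z_n$ orthogonal to $z_0$. Let $D_1$ consist of the decoys together with the cluster
$$x_i=(1+1/d)\big(\sqrt{1-\alpha^2}\,z_0+\alpha z_i\big),\qquad 1\le i\le n.$$
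Since $d/L\to\infty$, with probability $1-o(1)$ all distances within the cluster are $(1+o(1))\alpha\sqrt2$ and all other distances are $(1+o(1))\sqrt2$. After scaling by a fixed constant, both sets are then $\Delta$-spread. We work with the unscaled sets.

*The decoys cover every direction.* Put $t=(1-\eta)\sqrt{2L/d}$, and take a $d^{-2}$-net of the sphere of size $e^{O(d\ln d)}$. For each net point, the expected number of decoys whose inner product with it is at least $t+d^{-2}$ is $n^{1-(1-\eta)^2+o(1)}$. By Chernoff's bound and a union bound, the following holds with probability $1-o(1)$: every unit vector $u$ has inner product at least $t$ with at least $k$ decoys.

Fix such a set $D_0$. The cluster points have larger norm than the decoys. So a query $q$ can return a cluster point only if $q\ne0$ and $\max_i\langle u,x_i\rangle\ge t$, where $u=q/|q|$.

*A fixed query rarely sees the cluster.* Let $\lambda=\sqrt{2Ld}/(1+\alpha)$ and $p=(1+\alpha)/\alpha$. Markov's inequality, followed by Jensen's inequality conditionally on $z_0$, gives
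$$\Pr\big[\max_i\langle u,x_i\rangle\ge t\big]\le e^{-\lambda t}\,E\Big(\sum_iE\big[e^{p\lambda\langle u,x_i\rangle}\mid z_0\big]\Big)^{1/p}.$$
By the moment bound above, used in dimensions $d$ and $d-1$, the logarithm of the right side is at most
$$L\Big(-\frac{2(1-\eta)}{1+\alpha}+\frac{1-\alpha^2}{(1+\alpha)^2}+\frac1p+\frac{p\alpha^2}{(1+\alpha)^2}+o(1)\Big)\le-L\Big(\frac{1-\alpha}{1+\alpha}-2\eta-o(1)\Big).$$

*Conclusion.* Fix the coins of the algorithm and run it on $D_0$ for at most $n^{\rho-c}$ calls. Its queries are independent of the cluster. By a union bound, with probability $1-o(1)$ it receives exactly the same answers on $D_1$.

No output is within a factor $1\pm1/4$ of both $n$ and $2n$, which rules out (a). An algorithm as in (b), run on $D_1$, would halt in time and output a cluster point with probability at least $1/4-1/10-o(1)$. But an output that is independent of the cluster is a cluster point with probability zero. This rules out (b). □

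## 6. CONCLUSIONS

We studied how many nearest-neighbor calls are needed to count and sample $n$ hidden objects whose pairwise distances lie in a known constant range $[1,\Delta]$. For fixed accuracy, $n^{(\Delta-1)/(\Delta+1)+o(1)}$ calls suffice in every dimension, and the exponent is optimal once the dimension grows faster than $\log n$. The algorithm replaces both the prior and the cell computation of earlier estimators with a walk across noise levels. We have not determined the exponent in dimension $\Theta(\log n)$, nor for oracles that return polynomially many neighbors.

## 7. REFERENCES

[1] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[2] A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*, 158, 2007.

[3] K. Beyer, J. Goldstein, R. Ramakrishnan, and U. Shaft. When is "nearest neighbor" meaningful? In *Proc. 7th ICDT*, 1999.

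[4] H. Black and G. So. Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352, 2026.

[5] S. L. Cotter, G. O. Roberts, A. M. Stuart, and D. White. MCMC methods for functions: Modifying old algorithms to make them faster. *Statistical Science*, 28(3), 2013.

[6] N. Dalvi, R. Kumar, A. Machanavajjhala, and V. Rastogi. Sampling hidden objects using nearest-neighbor oracles. In *Proc. 17th KDD*, 2011.

[7] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer, 1985.

[8] C. J. Geyer and E. A. Thompson. Annealing Markov chain Monte Carlo with applications to ancestral inference. *JASA*, 90, 1995.

[9] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97(4), 1975.

[10] S. Har-Peled, N. Kumar, D. M. Mount, and B. Raichel. Space exploration via proximity search. *Discrete Comput. Geom.*, 56, 2016.

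[11] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49(3), 2013.

[12] L. Levine and Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*, 30, 2009.

[13] W. Liu, M. F. Rahman, S. Thirumuruganathan, N. Zhang, and G. Das. Aggregate estimations over location based services. *PVLDB*, 8, 2015.

[14] E. Marinari and G. Parisi. Simulated tempering: A new Monte Carlo scheme. *Europhysics Letters*, 19(6), 1992.

[15] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, 2nd edition, 2009.

[16] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[17] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

[18] M. Prabhu and D. Woodruff. Learning multiple secrets in Mastermind. In *Proc. 41st ICML*, 2024.

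[19] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

[20] D. Ron and G. Tsur. The power of an example: Hidden set size approximation using group queries and conditional sampling. arXiv:1404.5568, 2014.

[21] R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 24(4), 1996.

[22] Quasipolynomial set reconstruction from nearest-neighbor queries. arXiv:2612.13902, 2026.
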